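\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\cov}[1]{\delta_{\mathrm{avg}}^{#1}}
\newcommand{\mix}[2]{\langle #1,#2\rangle}
\renewcommand{\arraystretch}{1.35}

\title{A Unified Proof of the Relevance and Coverage Bounds\\ for Submodular Information Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Submodular Mutual Information (SMI) is widely used to select data that resemble a given query set. Beck, Pham, and Iyer gave eight two-sided bounds, each with its own proof, that tie the values of four SMI functions to the relevance and coverage of the selection. We derive these guarantees from a single estimate for modular functions, after which each theorem takes a few lines. Of the sixteen inequalities, we obtain fourteen as stated or in stronger form. The fifteenth follows as stated when the queries belong to the targeted class, and can fail for queries outside the ground set. The sixteenth is false in general. We prove it with the best possible additive constant, which recovers the original whenever the parameters allow it to hold.
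\end{abstract}

\section{Introduction}
\label{sec:intro}

Many learning pipelines must extract a small amount of a particular kind of data, such as a rare class, from a large pool. A common approach is to describe the desired data by a query set $\Qcal$ and to choose a subset $A$ with large Submodular Mutual Information (SMI) $I_F(A;\Qcal)$~\cite{gupta,iyer}. The PRISM framework~\cite{prism} supplies several similarity-based functions of this kind, and they have been applied to targeted learning, summarization~\cite{prism}, and active learning~\cite{similar}. More recently, related objectives have been analyzed in representation learning~\cite{ipm}.

A good selection should have high \emph{query relevance}, meaning that many of its members are targeted, and high \emph{query coverage}, meaning that each query has a similar selected instance. Both properties were studied experimentally in~\cite{prism}. Beck, Pham, and Iyer~\cite{bpi} then bounded each of them, from above and below, for four SMI functions. The resulting eight theorems together form their main result, and we know of no proof of it other than theirs. Their argument is elementary, but it is carried out eight times: every objective is split into partial sums once for relevance and again, differently, for coverage.

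Here we show that one summation suffices. Each objective is a modular function of $A$ plus a remainder, and the modular part lies between two affine functions of the number of targeted instances selected. This gives one two-sided inequality per function, which contains both its relevance theorem (Section~\ref{sec:relevance}) and its coverage theorem (Section~\ref{sec:coverage}). The parameters, the form of the bounds, and the idea of bounding a summand according to its class all come from~\cite{bpi}. Our contribution is the common derivation, along with corrections to the two inequalities that cannot be proved in the generality in which they are printed.

\section{Submodular Mutual Information}
\label{sec:smi}

A set function $F$ is submodular if the gain $F(X\cup\{v\})-F(X)$ does not increase when $X\not\ni v$ is enlarged. Functions of the form $X\mapsto\sum_{j\in X}w_j$ are called modular. The SMI associated with $F$ is $I_F(A;\Qcal)=F(A)+F(\Qcal)-F(A\cup\Qcal)$. We use only the four closed forms in Table~\ref{tab:smis}, which may be taken as definitions.

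The finite ground set $\Vcal$ is partitioned into an untargeted class $\Ucal$ and a targeted class $\Tcal$. The selection $A\subseteq\Vcal$ has size $B\ge1$. The query set $\Qcal$ has size $q\ge1$ and, as in~\cite{prism}, may lie outside $\Vcal$. Similarities satisfy $s_{ij}=s_{ji}\in[0,1]$ and $s_{ii}=1$; symmetry and the unit diagonal are also used in the proofs of~\cite{bpi}. We abbreviate
\[
c_i=\max_{j\in A}s_{ij},\qquad z_i=\sum_{j\in A}s_{ij},\qquad
r_i=\max_{j\in\Qcal}s_{ij},\qquad m_i=\frac1q\sum_{j\in\Qcal}s_{ij}.
\]

\begin{table}[ht]
\centering
\caption{The four SMI functions~\cite{prism}. Here $\eta\ge0$, $\lambda>0$, and $\psi$ is strictly increasing on $[0,\infty)$. Concavity of $\psi$ is not needed.}
\label{tab:smis}
\begin{tabular}{l|l}
\hline
\textbf{Name} & $I=I_F(A;\Qcal)$\\
\hline\hline
FLVMI (facility location) & $\sum_{i\in\Vcal}\min(c_i,\eta r_i)$\\
FLQMI (facility location variant) & $\eta\sum_{j\in A}r_j+\sum_{i\in\Qcal}c_i$\\
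GCMI (graph cut) & $2\lambda q\sum_{j\in A}m_j$\\
COM (concave over modular) & $\eta\sum_{j\in A}\psi(qm_j)+\sum_{i\in\Qcal}\psi(z_i)$\\
\hline
\end{tabular}
\end{table}

Following~\cite{bpi}, relevance and the coverage of a set $S$ are measured by
\[
\chi=|A\cap\Tcal|\qquad\text{and}\qquad \cov{S}=\frac1{|S|}\sum_{i\in S}c_i .
\]
Table~\ref{tab:notation} lists the remaining parameters, all nonnegative. A condition on an average over an empty set is void. A bound containing a fraction is asserted whenever it is defined, that is, whenever its denominators are nonzero.

\begin{table}[ht]
\centering
\caption{Notations. The upper block agrees with~\cite{bpi}; the lower block is additional shorthand.}
\label{tab:notation}
\begin{tabular}{c|l}
\hline
\textbf{Term} & \textbf{Description}\\
\hline\hline
$[\alpha_1,\beta_1]$, $[\alpha_2,\beta_2]$ & Intervals containing $r_i$ for all $i\in\Ucal$, respectively all $i\in\Tcal$\\
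$[\gamma_1,\Delta_1]$, $[\gamma_2,\Delta_2]$ & Intervals containing $m_i$ for all $i\in\Ucal$, respectively all $i\in\Tcal$\\
$[\gamma_3,\Delta_3]$ & Interval containing the mean of $s_{ij}$ over $j\in A\cap\Ucal$, for all $i\in\Qcal$\\
$[\gamma_4,\Delta_4]$ & Interval containing the mean of $s_{ij}$ over $j\in A\cap\Tcal$, for all $i\in\Qcal$\\
$\alpha_3$, $\beta_3$ & $\min_{j\in\Tcal}m_j$ and $\frac1q\sum_{i\in\Qcal}\max_{j\in\Tcal}s_{ij}$\\
$\alpha_4$, $\beta_4$ & Means of $\min(c_i,\eta\alpha_2)$ and of $\min(c_i,\eta\beta_2)$ over $i\in\Tcal\setminus A$\\
$\Omega_\Ucal$, $\Omega_{\Ucal\Tcal}$ & $\min_{i,j\in\Ucal}s_{ij}$ and $\min_{i\in\Ucal,\,j\in\Tcal}s_{ij}$\\
$\Ocal$ & $\sum_{i\in\Tcal\setminus A}\max(c_i-\eta r_i,0)$\\
\hline
$a_k$, $b_k$ & $\min(1,\eta\alpha_k)$ and $\min(1,\eta\beta_k)$, for $k=1,2$\\
$\omega$ & $\min(\max(\Omega_\Ucal,\Omega_{\Ucal\Tcal}),\eta\alpha_1)$ if $1\le\chi<B$, and $0$ otherwise\\
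$\bar\beta_3$ & $\frac1q\sum_{i\in\Qcal}\max_{j\in\Vcal}s_{ij}$\\
$R$ & $\sum_{i\in\Tcal\setminus A}\min(c_i,\eta r_i)$\\
$G$ & The normalized GCMI value $I/(2\lambda q)=\sum_{j\in A}m_j$\\
\hline
\end{tabular}
\end{table}

\section{Takeaways and Main Results}
\label{sec:takeaways}

If each untargeted instance has weight $x$ and each targeted instance has weight $y$, then $A$ has total weight
\[
\mix{x}{y}:=(B-\chi)x+\chi y=Bx+\chi(y-x).
\]
Hence weights $w_j$ that lie in $[\ell_1,h_1]$ on $\Ucal$ and in $[\ell_2,h_2]$ on $\Tcal$ satisfy
\begin{equation}
\mix{\ell_1}{\ell_2}\le\sum_{j\in A}w_j\le\mix{h_1}{h_2}.
\tag{$*$}\label{eq:star}
\end{equation}
The next lemma, proved at the start of Appendix~\ref{app:relevance}, records what this says for the four functions.

\begin{lemma}
\label{lem:common}
FLVMI, FLQMI, GCMI, and COM satisfy, in that order,
\begin{gather}
\mix{a_1}{a_2}+|\Ucal\setminus A|\,\omega\ \le\ I-R\ \le\ |\Ucal|b_1+\chi b_2,\tag{V}\label{eq:V}\\
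\eta\mix{\alpha_1}{\alpha_2}\ \le\ I-q\cov{\Qcal}\ \le\ \eta\mix{\beta_1}{\beta_2},\tag{Q}\label{eq:Q}\\
\mix{\gamma_1}{\gamma_2}\ \le\ G\ \le\ \mix{\Delta_1}{\Delta_2},\tag{G}\label{eq:G}\\
L\ \le\ I-\sum_{i\in\Qcal}\psi(z_i)\ \le\ H,\tag{C}\label{eq:C}
\end{gather}
where $L=\eta\mix{\psi(q\gamma_1)}{\psi(q\gamma_2)}$ and $H=\eta\mix{\psi(q\Delta_1)}{\psi(q\Delta_2)}$.
\end{lemma}

Theorems~\ref{thm:vrel}--\ref{thm:ccov} correspond to the eight theorems of~\cite{bpi}, in their order of appearance. They compare with the originals as follows.
\begin{enumerate}
\item For FLVMI, \eqref{eq:V} yields both theorems, with a slightly stronger upper bound on coverage.
\item For FLQMI, \eqref{eq:Q} yields both theorems when $\Qcal\subseteq\Tcal$. For arbitrary queries, the lower bound on relevance can fail with $\beta_3$ and holds with $\bar\beta_3$. The other three inequalities are unaffected.
\item For GCMI, \eqref{eq:G} yields the relevance theorem and the lower bound on coverage. The upper bound on coverage in~\cite{bpi} is false, even when $\Qcal\subseteq\Tcal$, and we replace its additive constant by the optimal one.
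\item For COM, \eqref{eq:C} yields both theorems. These assert the existence of four bounding functions. We recover three of the functions chosen in~\cite{bpi} and replace the fourth, which is not a valid bound, by a simpler one.
\end{enumerate}

\section{SMI and Query Relevance}
\label{sec:relevance}

To obtain a relevance bound from Lemma~\ref{lem:common}, we bound the term subtracted from $I$ and read the result as a constraint on $\chi$. Appendix~\ref{app:relevance} contains the proofs, and Appendix~\ref{app:detailrel} explains the qualification in Theorem~\ref{thm:qrel}.

\begin{theorem}
\label{thm:vrel}
For FLVMI,
\[
\frac{I-|\Ucal|b_1-|\Tcal|\beta_4}{b_2-\beta_4}\ \le\ \chi\ \le\ \frac{I-|\Tcal|\alpha_4}{a_2-\alpha_4}.
\]
\end{theorem}

\emph{The hypothesis $\chi\ge1$ of~\cite{bpi} is not required.} The denominators can vanish, for example when $c_i\ge\eta\beta_2$ throughout $\Tcal\setminus A$. The undivided inequality in the proof still holds in that case.

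\begin{theorem}
\label{thm:qrel}
Suppose that $\chi\ge1$, $\alpha_1<\alpha_2$, and $\beta_1<\beta_2$. For FLQMI,
\[
\frac{I-\eta B\beta_1-q\bar\beta_3}{\eta(\beta_2-\beta_1)}\ \le\ \chi\ \le\ \frac{I-\eta B\alpha_1-q\alpha_3}{\eta(\alpha_2-\alpha_1)}.
\]
Moreover, $\beta_3$ may replace $\bar\beta_3$ whenever $\cov{\Qcal}\le\beta_3$.
\end{theorem}

The statement in~\cite{bpi} has $\beta_3$, and its proof uses $\cov{\Qcal}\le\beta_3$ implicitly. \emph{The two statements coincide if each query attains its largest similarity to $\Vcal$ at a targeted instance}, since then $\bar\beta_3=\beta_3$. This includes the case $\Qcal\subseteq\Tcal$.

\begin{theorem}
\label{thm:grel}
Suppose that $\gamma_1<\gamma_2$ and $\Delta_1<\Delta_2$. For GCMI,
\[
\frac{G-B\Delta_1}{\Delta_2-\Delta_1}\ \le\ \chi\ \le\ \frac{G-B\gamma_1}{\gamma_2-\gamma_1}.
\]
\end{theorem}

\emph{GCMI is modular, so no remainder has to be estimated.} Both bounds equal $\chi$ when $\gamma_1=\Delta_1$ and $\gamma_2=\Delta_2$.

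\begin{theorem}
\label{thm:crel}
Suppose that $\gamma_1<\gamma_2$, $\gamma_3<\gamma_4$, $\Delta_1<\Delta_2$, and $\Delta_3<\Delta_4$. With the other parameters held fixed, the functions
\[
f_l(\chi)=L+q\psi(\mix{\gamma_3}{\gamma_4}),\qquad f_h(\chi)=H+q\psi(\mix{\Delta_3}{\Delta_4})
\]
are strictly increasing in $\chi\in[0,B]$, and COM satisfies $f_l(\chi)\le I\le f_h(\chi)$.
\end{theorem}

These are the same functions as in the proof in~\cite{bpi}.

\section{SMI and Query Coverage}
\label{sec:coverage}

The coverage bounds come from the same four inequalities, now with $\chi$ regarded as known. Appendix~\ref{app:coverage} contains the proofs, and Appendix~\ref{app:detailcov} justifies the changes made for GCMI and COM.

\begin{theorem}
\label{thm:vcov}
For FLVMI,
\[
\frac{I-|\Ucal|b_1-\chi b_2+\Ocal}{|\Tcal|-\chi}\ \le\ \cov{\Tcal\setminus A}\ \le\
\frac{I-\mix{a_1}{a_2}-(|\Ucal|-B+\chi)\omega+\Ocal}{|\Tcal|-\chi}.
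\]
\end{theorem}

The version in~\cite{bpi} assumes $1\le\chi<B$ and has $|\Ucal|-B-\chi$ in place of $|\Ucal|-B+\chi$. This appears to be a misprint, since the latter occurs in its proof. \emph{Our upper bound implies the printed one}, being smaller by $2\chi\omega/(|\Tcal|-\chi)\ge0$.

\begin{theorem}
\label{thm:qcov}
For FLQMI,
\[
\frac{I-\eta\mix{\beta_1}{\beta_2}}{q}\ \le\ \cov{\Qcal}\ \le\ \frac{I-\eta\mix{\alpha_1}{\alpha_2}}{q}.
\]
\end{theorem}

\emph{Relevance and coverage for FLQMI are thus two readings of the same constraint~\eqref{eq:Q}.} The parameter $\eta$ scales the terms involving $\chi$ and leaves the coverage term alone, in line with the trade-off described in~\cite{prism,bpi}.

For GCMI, put $g_j=\gamma_1$ for $j\in\Ucal$ and $g_j=\gamma_2$ for $j\in\Tcal$, and define
\[
\Gamma=\max\Big\{\sum_{j\in A}\min(n_j/q,\,g_j)\ :\ n_j\in\mathbb{Z}_{\ge0},\ \sum_{j\in A}n_j=q\Big\}.
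\]
This number depends only on $B,\chi,q,\gamma_1,\gamma_2$.

\begin{theorem}
\label{thm:gcov}
For GCMI,
\[
G-\mix{\Delta_1}{\Delta_2}\ \le\ \cov{\Qcal}\ \le\ G-\mix{\gamma_1}{\gamma_2}+\Gamma .
\]
\end{theorem}

The lower bound is that of~\cite{bpi}; by~\eqref{eq:G}, it is never positive. The upper bound printed there is
\begin{equation}
\cov{\Qcal}\le G-(B-1)\gamma_1+\gamma_2-\chi(\gamma_2-\gamma_1)=G-\mix{\gamma_1}{\gamma_2}+(\gamma_1+\gamma_2).
\label{eq:printed}
\end{equation}
Proposition~\ref{prop:sharp} shows that $\Gamma$ is attained for every choice of the five parameters. Therefore, \emph{\eqref{eq:printed} holds for all data with given parameters exactly when $\Gamma\le\gamma_1+\gamma_2$, in which case Theorem~\ref{thm:gcov} implies it.} This happens, for instance, if $q=1$ or $\gamma_1+\gamma_2\ge1$.

\begin{theorem}
\label{thm:ccov}
Fix $\chi\ge1$. The functions
\[
f_l(x)=\frac Lq+\psi(x),\qquad f_h(x)=\frac Hq+\psi\big(x+(\chi-1)\Delta_4+(B-\chi)\Delta_3\big)
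\]
are strictly increasing, and COM satisfies
\[
\sum_{i\in\Qcal}f_l(c_i)\ \le\ I\ \le\ \sum_{i\in\Qcal}f_h(c_i).
\]
\end{theorem}

\emph{This proves the existence statement of~\cite{bpi} in full}, with the same $f_h$. The proof there separates the best match of each query from the sum over $A\cap\Tcal$, which presumes that the match is targeted. Ours only compares a maximum with a sum and a mean.

\section{Discussion}
\label{sec:discussion}

The estimate~\eqref{eq:star} applies to any objective that is the sum of a modular function and a controllable remainder. We have not treated log-determinant mutual information or the conditional measures, which~\cite{bpi} proposes for further study. It would be interesting to know whether they admit a useful decomposition of this kind.

For the four functions considered here, one summation replaces the eight separate decompositions of~\cite{bpi}, and no external result is used. The derivation also shows where precision is lost: in the variation of the weights within each class, and in the estimate of the remainder. Wherever we do not recover a printed inequality, we give an example in which it fails.

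\appendix

\section{Proofs of Query Relevance}
\label{app:relevance}

We begin with the lemma, which serves both this appendix and the next. The use of $s_{jj}=1$ to simplify the facility location terms indexed by $A$ appears in~\cite{prism,bpi}.

\begin{proof}[Proof of Lemma~\ref{lem:common}]
Apply~\eqref{eq:star} to the weights
\[
w_j=\min(1,\eta r_j),\qquad \eta r_j,\qquad m_j,\qquad \eta\psi(qm_j),
\]
each of which is nondecreasing in $r_j$ or $m_j$. By Table~\ref{tab:smis}, the last three choices give \eqref{eq:Q}, \eqref{eq:G}, and \eqref{eq:C}. Since $c_j=1$ on $A$, the first choice places the total of the FLVMI terms indexed by $A$ between $\mix{a_1}{a_2}$ and $\mix{b_1}{b_2}$. The other terms of $I-R$ are the $|\Ucal|-B+\chi$ terms indexed by $\Ucal\setminus A$. Each lies in $[\omega,b_1]$, because $c_i\ge\max(\Omega_\Ucal,\Omega_{\Ucal\Tcal})$ on $\Ucal$ when $A$ meets both classes. Adding them gives~\eqref{eq:V}.
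\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vrel}]
Since $r_i\in[\alpha_2,\beta_2]$ on $\Tcal$, we have $\alpha_4\le R/(|\Tcal|-\chi)\le\beta_4$. The left side of~\eqref{eq:V} is at least $\chi a_2$, so
\[
|\Tcal|\alpha_4+\chi(a_2-\alpha_4)\ \le\ I\ \le\ |\Ucal|b_1+|\Tcal|\beta_4+\chi(b_2-\beta_4).
\]
Both coefficients of $\chi$ are nonnegative because $c_i\le1$, and we solve for $\chi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qrel}]
For any $j\in A\cap\Tcal$, we have $\alpha_3\le m_j\le\cov{\Qcal}\le\bar\beta_3$. Insert these bounds (or $\cov{\Qcal}\le\beta_3$, when it holds) into~\eqref{eq:Q} and solve for $\chi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grel}]
Solve~\eqref{eq:G} for $\chi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crel}]
By Table~\ref{tab:notation}, $\mix{\gamma_3}{\gamma_4}\le z_i\le\mix{\Delta_3}{\Delta_4}$ for $i\in\Qcal$; insert this into~\eqref{eq:C}. Strict monotonicity follows because $\psi$ is strictly increasing and $\mix{x}{y}$ is strictly increasing in $\chi$ when $x<y$.
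\end{proof}

\section{Proofs of Query Coverage}
\label{app:coverage}

\begin{proof}[Proof of Theorem~\ref{thm:vcov}]
The identity $\min(x,y)=x-\max(x-y,0)$ gives $R=(|\Tcal|-\chi)\cov{\Tcal\setminus A}-\Ocal$. Insert this into~\eqref{eq:V} and solve for $\cov{\Tcal\setminus A}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qcov}]
Solve~\eqref{eq:Q} for $\cov{\Qcal}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gcov}]
By~\eqref{eq:G}, $G-\mix{\Delta_1}{\Delta_2}\le0\le\cov{\Qcal}$. For the upper bound, assign each query to one of its best matches in $A$, as in~\cite{bpi}, and let $n_j$ be the number assigned to $j$. Since $m_j\ge g_j$, these $n_j$ queries contribute at most
\[
\min(n_j/q,\,m_j)\le\min(n_j/q,\,g_j)+(m_j-g_j)
\]
to $\cov{\Qcal}$. Summing over $j\in A$ gives $\cov{\Qcal}\le\Gamma+G-\mix{\gamma_1}{\gamma_2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ccov}]
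For $i\in\Qcal$, the mean $\mu_i$ of $s_{ij}$ over $j\in A\cap\Tcal$ is at most $\Delta_4$ and at most $c_i$. Hence
\[
c_i\ \le\ z_i\ \le\ \chi\mu_i+(B-\chi)\Delta_3\ \le\ c_i+(\chi-1)\Delta_4+(B-\chi)\Delta_3 .
\]
Insert this into~\eqref{eq:C}. Both $f_l$ and $f_h$ inherit strict monotonicity from $\psi$.
\end{proof}

\section{Additional Details: Query Relevance}
\label{app:detailrel}

The proofs above do not depend on this appendix or the next. Their purpose is to show that our departures from~\cite{bpi} are necessary.

\subsection{FLQMI}

For auxiliary queries, $\beta_3$ cannot always replace $\bar\beta_3$ in Theorem~\ref{thm:qrel}. Let similarity be the inner product on $\mathbb{R}^3$, with standard basis $e_1,e_2,e_3$, and take
\[
\Tcal=\{e_1\},\qquad \Ucal=\{(e_2+\sqrt3\,e_3)/2\},\qquad \Qcal=\{e_1,e_2\},\qquad A=\Vcal,\qquad \eta=1 .
\]
Then $B=2$ and $\chi=1$, and we may take $\alpha_1=\beta_1=\frac12$ and $\alpha_2=\beta_2=1$, so the hypotheses hold. Since $I=3$ and $\beta_3=\frac12$, the lower bound with $\beta_3$ would give $\chi\ge(3-1-1)/\frac12=2$.

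\section{Additional Details: Query Coverage}
\label{app:detailcov}

\subsection{GCMI}

Let $\Tcal=\{t,t'\}$, $\Ucal=\{u\}$, and $A=\Vcal$, and let $\Qcal$ be $\Tcal$ or a copy of it. Give distinct ground instances similarity $\varepsilon\in(0,\frac13)$, as a Gaussian kernel does on a suitable equilateral triangle. With $\gamma_1=m_u=\varepsilon$ and $\gamma_2=m_t=m_{t'}=(1+\varepsilon)/2$, we have $G=\mix{\gamma_1}{\gamma_2}$ and $\cov{\Qcal}=1$. Thus~\eqref{eq:printed} asserts that $1\le(1+3\varepsilon)/2$, which is false.

The difficulty is that $\gamma_1$ and $\gamma_2$ bound only averages over $\Qcal$, while different queries can have different best matches. Under the stronger assumption that $s_{ij}\ge g_j$ for all $i\in\Qcal$ and $j\in A$, the bound~\eqref{eq:printed} does hold: average $c_i\le\max(\gamma_1,\gamma_2)+\sum_{j\in A}(s_{ij}-g_j)$ over $i\in\Qcal$. Under the original assumptions, $\Gamma$ is optimal. The construction below is a finite analogue of the classical use of disjoint events to attain the union bound~\cite{frechet}.

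\begin{proposition}
\label{prop:sharp}
For all integers $B,q\ge1$ and $0\le\chi\le B$, and all $\gamma_1,\gamma_2\in[0,1]$, there are data with these parameters for which $G=\mix{\gamma_1}{\gamma_2}$ and $\cov{\Qcal}=\Gamma$.
\end{proposition}

\begin{proof}
Take $\Qcal$ disjoint from $\Vcal$, and split it into blocks $\Qcal_j$, $j\in A$, whose sizes $n_j$ attain $\Gamma$. For each $j\in A$, choose values $s_{ij}\in[0,1]$, $i\in\Qcal$, with total $qg_j$, of which $\min(n_j,qg_j)$ lies on $\Qcal_j$. This is possible because the amount left over is at most $q-n_j$. Give each unselected instance $j$ similarity $g_j$ to every query, and complete $s$ to a symmetric matrix with entries in $[0,1]$ and unit diagonal. Then $m_j=g_j$ on $\Vcal$, so $G=\mix{\gamma_1}{\gamma_2}$, and
\[
\cov{\Qcal}\ge\frac1q\sum_{j\in A}\sum_{i\in\Qcal_j}s_{ij}=\Gamma .
\]
Theorem~\ref{thm:gcov} gives the reverse inequality.
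\end{proof}

\subsection{COM}

The lower function proposed in~\cite{bpi} for Theorem~\ref{thm:ccov} is
\[
\tilde f_l(x)=\frac Lq+\psi\big(x+(\chi-1)\gamma_4+(B-\chi)\gamma_3\big).
\]
In the three-point example above, take $\gamma_3=\varepsilon$ and $\gamma_4=(1+\varepsilon)/2$. Both queries have $c_i=1$ and $z_i=1+2\varepsilon$, and the modular part of COM equals $L$. Consequently,
\[
\sum_{i\in\Qcal}\tilde f_l(c_i)=L+2\psi\Big(\frac{3+3\varepsilon}{2}\Big)>L+2\psi(1+2\varepsilon)=I .
\]
So $\tilde f_l$ does not give a lower bound. The existence statement itself remains true, as Theorem~\ref{thm:ccov} shows.

\end{document}
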